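\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,geometry,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Rn}{\mathcal{R}_n}
\newcommand{\slo}{\underline{\sigma}}
\newcommand{\shi}{\overline{\sigma}}

\begin{document}

\title{Heteroscedastic First Stages and the Estimation of Average Partial Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
This paper studies how fast the average partial effect (APE) of an endogenous treatment can be estimated in the nonparametric instrumental variables model with a bounded, smooth outcome function. Let the conditional mean of the treatment be normally distributed and monotone in a scalar instrument. Let the first-stage error be an independent shock times an unknown Lipschitz function of that mean, bounded away from zero and infinity. If the shock is normal and the variance of the conditional mean exceeds the range of the conditional variance, the APE is estimable at rate $n^{-1/2}(\log n)^5$, although the model is severely ill-posed. For every other shock distribution with finite variance, no estimator attains any polynomial rate uniformly over the variance function. More generally, for smooth sub-Gaussian families of first-stage errors, a uniform polynomial rate is attainable if and only if the instrument leaves all cumulants of order three and higher unchanged. The estimator uses only the ranks of the instrument. It remains nearly $\sqrt n$-consistent in a normal random coefficient model in which no IV estimand equals the APE for all outcome functions.

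\medskip
\noindent\textbf{Keywords:} \emph{average partial effect, nonparametric instrumental variables, heteroscedasticity, Stein's Lemma, minimax rates}
\end{abstract}

\section{Introduction}

The object of this paper is the average partial effect $\theta=E[g'(X)]$ in the model $Y=g(X)+\varepsilon$, where the treatment $X$ is endogenous, $g$ has unknown form and an instrument $W$ satisfies $E[\varepsilon\mid W]=0$. We ask which first stages allow $\theta$ to be estimated at a useful rate. When the instrument moves both the mean and the dispersion of the treatment, the answer is a characterisation of the normal distribution.

Two lines of work bear on the question. The first restricts the first stage until a simple estimand equals the APE. \cite{cuesta} apply Stein's Lemma \citep{stein} to a jointly normal treatment and instrument. \cite{schaeper}, the starting point of this paper, replaces normality by finitely many moment conditions when the outcome is polynomial in the treatment. His Appendix E carries this idea over to IV and finds the resulting conditions implausible for non-linear or heterogeneous first stages. If the first-stage error is additive and independent of $W$, the APE can be read off derivatives of the reduced form \citep{swc}, but this argument fails under heteroscedasticity. Control functions \citep{imbensnewey} go further, at the price of a scalar first-stage unobservable and joint independence of the instrument from all unobservables \citep{kasy}.

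The second line keeps only $E[\varepsilon\mid W]=0$ \citep{neweypowell}. Primitive conditions for identification are given by \cite{dh} and \cite{hushiu}. In severely ill-posed designs, optimal rates for $g$ are logarithmic \citep{chenreiss}. Root-$n$ results for average derivatives \citep{aichen,santos11,bennett,girard} assume that a representer lies in the range of an unknown operator, a condition which \cite{severini} show to be necessary. Whether it holds is regarded as a difficult question \citep{cpp}. \cite{breunig} obtain minimax rates for linear functionals without it, taking as given a link condition on the operator and the smoothness of the representer. These results leave open which heteroscedastic first stages make the APE easy and which make it hard.

We answer this for location-scale first stages $X=R+\sigma(R)\nu$. Here $R$ is a monotone function of the instrument, $\nu\ind W$ has mean zero and variance one, and $\sigma$ is an unknown Lipschitz function bounded away from zero and infinity. Let $R$ be normal, so that under homoscedasticity IV with instrument $R$ recovers the APE whatever the law of $\nu$. Under heteroscedasticity there are two cases. If $\nu$ is normal, the APE is estimable at a polynomial rate, which is $n^{-1/2}$ up to logarithms once $Var(R)$ exceeds the range of $\sigma^2$. If $\nu$ is not normal, no polynomial rate holds uniformly over $\sigma$, however many moments $\nu$ shares with the normal distribution. A second theorem allows unobserved heterogeneity of any dimension. For smooth sub-Gaussian error families and normal $R$, a uniform polynomial rate is possible exactly when the instrument moves only the first two cumulants of the treatment.

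The decisive variable is therefore the endogenous error, whereas the first line of work places its distributional conditions on the exogenous variation. The role of normality is also the opposite of its role in the exogenous partially linear model, where normal treatment noise is the hardest case \citep{jms}.

The positive results rest on the maximum principle for the heat equation, which turns a bound on the reduced form into a bound on average derivatives. The stopping time we use is of the barrier type introduced by \cite{root}. The maximum principle is familiar from the study of zero crossings in image analysis, where it also singles out the Gaussian kernel \citep{yuille,hummel}. The negative results use complex zeros of moment generating functions, whose connection with completeness of location families appears in \cite{mattner}. The estimator inverts moment restrictions, as in \cite{santos12}, using multiscale residual bounds in the manner of \cite{davies}.

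Section \ref{sec:model} sets out the model and the two characterisations. Section \ref{sec:est} constructs the estimator. Section \ref{sec:weights} explains the weights behind it, and Section \ref{sec:concl} concludes. All proofs are in Appendix A.

\section{Model Assumptions and Estimand}\label{sec:model}

\subsection{Assumptions}

\begin{assumption}[Data Generating Process]\label{a:dgp}
The vectors $(Y_i,X_i,W_i)\in\mathbb R^3$, $i=1,\dots,n$, are i.i.d., $W_i$ has a continuous distribution function, and
\[
Y_i=g(X_i)+\varepsilon_i,\qquad E[e^{t\varepsilon_i}\mid W_i]\le e^{t^2}\quad\text{for all }t\in\mathbb R .
\]
For a fixed integer $\beta\ge3$, the function $g$ belongs to
\[
\G=\Big\{g\in C^\beta(\mathbb R):\ \|g\|_{\G}:=\sup|g|+\sum_{j=1}^{\beta}\int|g^{(j)}|\le1\Big\}.
\]
\end{assumption}

The bound on $\varepsilon_i$ implies $E[\varepsilon_i\mid W_i]=0$ and leaves the dependence between $\varepsilon_i$ and $X_i$ unrestricted. Any known bounds on the error and on $\|g\|_\G$ reduce to these after rescaling $Y_i$. Members of $\G$ satisfy $|g^{(j)}|\le1$ for $j<\beta$.

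Throughout, $R_i=\rho(W_i)$ is an index, where $\rho$ is strictly monotone and unknown. We write
\[
Tg(r)=E[g(X)\mid R=r],\qquad \|Tg\|^2=E|Tg(R)|^2,\qquad \theta(g)=E[g'(X)] .
\]
The letters $c$ and $C$ denote positive constants that may change from line to line. The next two assumptions describe the first stages for which the estimator of Section \ref{sec:est} is shown to converge quickly.

\begin{assumption}[Distribution of the First-Stage Error]\label{a:fs}
The conditional distribution of $X_i$ given $W_i$ is that of
\[
R_i+\sigma(R_i)\nu_i+\zeta_i,
\]
where $\nu_i\sim N(0,1)$, the variables $W_i,\nu_i,\zeta_i$ are independent, and $\sigma\ge0$ is Lipschitz with constant $L\ge1$.
\end{assumption}

The law of $\zeta_i$ is arbitrary and unknown, so the treatment may be skewed or heavy-tailed. Only the part of the error whose size depends on the instrument is normal.

\begin{assumption}[Instrument Strength $\gamma$]\label{a:str}
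Let $0<\gamma\le1$ and let $R_i$ have density $f$. For some $c>0$ put $D=\{(r,s):\sigma(r)\le s\le\sup\sigma+c\}$. There is a function $H$, twice continuously differentiable near $D$, such that on $D$
\[
H\ge1,\qquad \partial_sH\ge s\,\partial_r^2H,\qquad |\nabla\log H|\le C(1+\log H),
\]
and such that $h(r)=H(r,\sigma(r))$ satisfies $f^{-\gamma/2}\le h$ and $E[h(R_i)]\le C$.
\end{assumption}

Assumption \ref{a:str} compares the tails of the index with the amount of heteroscedasticity. If $R\sim N(0,\omega^2)$ and $0\le\slo\le\sigma\le\shi$, take
\begin{equation}\label{eq:H}
H(r,s)=Ct^{-1/2}e^{r^2/(2t)},\qquad t=2\omega^2/\gamma+\slo^2-s^2 .
\end{equation}
Then $\partial_sH=s\,\partial_r^2H$, and the other conditions hold as long as $t$ stays above a constant larger than $\omega^2$. Hence Assumption \ref{a:str} holds, uniformly over $\sigma$, for every $\gamma\le1$ with
\begin{equation}\label{eq:gamma}
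\gamma<\frac{2\omega^2}{\omega^2+\Delta},\qquad \Delta=\shi^2-\slo^2 .
\end{equation}
In particular $\gamma=1$ is allowed if $\Delta<\omega^2$. The level of the error variance plays no role here. For a logistic index, $H=Ce^{Cs^2}f(r)^{-1/2}$ gives $\gamma=1$ for every bounded $\sigma$.

\subsection{Estimand}

Given a class of first stages, that is, of joint laws of $(X,W)$, define the minimax risk for the APE as
\[
\Rn=\inf_{\hat\theta}\,\sup E\big|\hat\theta-\theta(g)\big| .
\]
The supremum runs over all processes that satisfy Assumption \ref{a:dgp} and have a first stage in the class.

\begin{theorem}[Location-Scale First Stages]\label{t:main}
Fix $\omega>0$, $0<\slo<\shi$, and a distribution for $\nu$ with mean zero and variance one. Consider the class
\[
X=R+\sigma(R)\nu,\qquad R\sim N(0,\omega^2),\qquad \nu\ind W,
\]
where $\sigma$ ranges over the $1$-Lipschitz functions with values in $[\slo,\shi]$.
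\begin{enumerate}
\item[(a)] Let $\nu$ be normal. If $\Delta<\omega^2$, then for $n\ge2$
\[
c\,n^{-1/2}\le\Rn\le C\,n^{-1/2}(\log n)^5 .
\]
If $\Delta\ge\omega^2$, then $\Rn=O(n^{-a})$ for every $a<\omega^2/(\omega^2+\Delta)$.
\item[(b)] If $\nu$ is not normal, then $\limsup_{n\to\infty}n^a\,\Rn=\infty$ for every $a>0$.
\end{enumerate}
\end{theorem}

Part (b) holds however large $\omega$ and $\beta$ are and however small $\Delta$ is. It also holds when the first stage is revealed to the estimator. It is a statement about the worst variance function in the class, and particular variance functions, such as constants, may be easy. Since it covers laws that match any finite number of normal moments, the trade-off between outcome flexibility and error moments in \cite{schaeper} has no counterpart here.

The next theorem lets the instrument change the whole shape of the error distribution.

\begin{theorem}[General First Stages]\label{t:cum}
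Let $U\ind W$ be a random element of any dimension. Let $e(s,U)$, $s\in\mathbb R$, have mean zero and be infinitely differentiable in $s$, with
\[
\sup_s|\partial_s^je(s,U)|\le C_j\,\bar e(U)\quad\text{for all }j\ge0
\]
for a sub-Gaussian variable $\bar e(U)$. Consider the class
\[
X=R+e(s(R),U),\qquad R\sim N(0,\omega^2),
\]
where $s(\cdot)$ ranges over the $1$-Lipschitz functions. Then $\Rn=O(n^{-a})$ for some $a>0$ if and only if every cumulant of $e(s,U)$ of order three or higher is constant in $s$.
\end{theorem}

The proof shows that the cumulant condition implies Assumption \ref{a:fs}. Within these families, the form of first stage in that assumption is thus necessary as well as sufficient for a uniform polynomial rate.

\subsection{Example: Random Coefficients}

Heteroscedasticity arises naturally when individuals respond differently to the instrument. The simplest case is
\begin{equation}\label{eq:rc}
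X_i=\pi_{0i}+\pi_{1i}W_i,\qquad W_i,\pi_{0i}\sim N(0,1),\qquad \pi_{1i}\sim N(\mu,\kappa^2),
\end{equation}
with the three variables independent and $\mu\ne0$. For $\kappa=0$ this is the setting of \cite{cuesta}. Any $\kappa>0$ changes the picture.

\begin{lemma}[Irregular but Nearly Parametric]\label{l:rc}
Fix the first stage (\ref{eq:rc}) with $\kappa>0$. There is no integrable $\psi(W)$ such that $E[\psi(W)g(X)]=\theta(g)$ for all $g\in\G$. Moreover,
\[
\sqrt n\,\Rn\to\infty\qquad\text{and}\qquad \Rn=O\big(n^{-1/2}(\log n)^5\big).
\]
\end{lemma}

No transformation of the instrument makes the IV estimand equal to the APE for all $g$, and the range condition of the root-$n$ literature fails. Yet the cost of this failure is at most logarithmic, for all $\mu\neq0$ and $\kappa>0$. A related irregularity, also caused by first-stage effects near zero, is found by \cite{escanciano} for linear outcomes with random slopes.

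\section{Estimation}\label{sec:est}

Sort the sample by $W_i$ and call a set $I$ of consecutive observations a block. The outcome functions compatible with the data are
\[
\hat\G=\Big\{\tilde g\in\G:\ \Big|\sum_{i\in I}\big(Y_i-\tilde g(X_i)\big)\Big|<4\sqrt{|I|\log n}\ \text{ for every block }I\Big\}.
\]
Let $\hat\theta_-$ and $\hat\theta_+$ be the infimum and supremum of $\frac1n\sum_i\tilde g'(X_i)$ over $\hat\G$, both set to zero if $\hat\G$ is empty.\footnote{Since $\G$ is separable under $\|\cdot\|_\G$ and the constraints are strict, a countable subset of $\G$ gives the same values. Both are therefore measurable.} Each is the value of a convex programme. Define
\[
\hat\theta=\frac{\hat\theta_-+\hat\theta_+}{2},\qquad
CI=\Big[\hat\theta_--\sqrt{\tfrac{\log n}{n}},\ \hat\theta_++\sqrt{\tfrac{\log n}{n}}\Big].
\]
The procedure does not estimate $\rho$, $\sigma$, $f$ or the law of $\zeta$, and it requires no bandwidth.

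\begin{theorem}[Estimation and Inference for the APE]\label{t:est}
Let $n\ge2$. Under Assumption \ref{a:dgp} alone, $CI$ contains $\theta(g)$ with probability at least $1-4n^{-2}$. If Assumptions \ref{a:fs} and \ref{a:str} also hold, then $E|\hat\theta-\theta(g)|$ and the expected length of $CI$ are at most $Ca_n$ in each of the following cases.
\begin{enumerate}
\item[(a)] If $\sigma\ge\slo>0$, with $a_n=n^{-\gamma/2}(\log n)^5$.
\item[(b)] If, for an integer $p\ge2$, the $p$-th derivative of $x\mapsto E[\tilde g(x+\zeta)]$ is bounded uniformly over $\tilde g\in\G$, with
\[
a_n=(\log n/n)^{\gamma(p-1)/(2p+\gamma)} .
\]
\end{enumerate}
The constant $C$ depends only on the constants in these conditions.
\end{theorem}

Case (b) always applies with $p=\beta-1$. If $\zeta$ has a density with $k$ integrable derivatives, it applies with $p=\beta-1+k$. A smoother additive error makes the recovery of $g$ more ill-posed, but it improves the bound for the APE.

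\begin{remark}[Averaging is essential]
In case (a), the partial effect $g'(0)$ has no polynomial rate. Take $g(x)=c\,t^{-\beta}\chi(x)\sin(tx)$ with a smooth cutoff $\chi$ equal to one near zero. Then $g\in\G$ for $t\ge1$ and $g'(0)=c\,t^{1-\beta}$, while integration by parts gives $\|Tg\|=O(t^{-N})$ for every $N$. Lemma \ref{l:two} in the Appendix yields the claim.
\end{remark}

\section{Weights and Diagnostics}\label{sec:weights}

Under Assumption \ref{a:fs}, consider the mean outcome under a counterfactual first stage with location $r$ and scale $s$,
\[
u(r,s)=E[g(r+s\nu+\zeta)] .
\]
The data reveal $u$ only on the curve $s=\sigma(r)$, where it equals $Tg$. The APE is the average of $\partial_ru$ along this curve, but the slope of the reduced form is $\partial_ru+\sigma'\partial_su$. The task is to separate the two terms. Stein's Lemma, applied to the endogenous shock $\nu$, gives the heat equation $\partial_su=s\,\partial_r^2u$. It implies that every counterfactual above the curve is a convex average of observed reduced forms.

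\begin{lemma}[Counterfactuals as Weighted Reduced Forms]\label{l:w}
Let Assumption \ref{a:fs} hold, let $g$ be bounded and continuous, and let $s\ge\sigma(r)$. For a standard Brownian motion $B$, put
$\tau=\inf\{t\ge0: s^2-t\le\sigma(r+B_t)^2\}$. Then
\[
u(r,s)=E[Tg(r+B_\tau)] .
\]
If Assumption \ref{a:str} holds and $(r,s)\in D$, then also $E[h(r+B_\tau)]\le H(r,s)$.
\end{lemma}

The weights are non-negative and do not depend on $g$. Two outcome functions with nearly equal reduced forms therefore have nearly equal $u$ on a two-dimensional region. A smooth function that is small on such a region has a small gradient at its boundary, and this gives Theorem \ref{t:est}.

The corresponding diagnostic is to check whether the conditional cumulants of the treatment of order three and higher vary with the instrument. The first-stage residuals need not look normal. Constant standardised skewness is not enough either, since a non-zero skewness times $\sigma(R)^3$ varies with $R$.

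\begin{remark}[Approximate normality]
Suppose the conditional distribution function of $X$ given $W$ is only uniformly within $\eta$ of one covered by Theorem \ref{t:est}(a). For $d\in\G-\G$, integration by parts shows that $Td$ and $Td'$ then change by at most $2\eta$. The proof applies with $\delta+2\eta$ in place of $\delta$, and $\eta(\log n)^3$ is added to $a_n$.
\end{remark}

\begin{remark}[Instrument strength]\label{r:str}
Some condition like $\Delta<\omega^2$ is needed for the nearly parametric rate in Theorem \ref{t:main}(a). For normal $\nu$, the proof gives $\Rn\ge c\,n^{-C_*\omega^2}$ for large $n$, where $C_*$ depends only on $\slo$ and $\shi$. We do not claim that the threshold $\Delta=\omega^2$ or the power of the logarithm is sharp.
\end{remark}

\section{Conclusion}\label{sec:concl}

With a normal index and unknown Lipschitz heteroscedasticity, the law of the first-stage shock decides whether the APE escapes the ill-posedness of nonparametric IV. A normal shock and a sufficiently strong instrument give a nearly parametric rate, while any other shock rules out every uniform polynomial rate. For smooth sub-Gaussian error families, the dividing line is whether the instrument moves a cumulant beyond the second. The analysis covers a scalar treatment, a scalar instrument and a bounded outcome function with an additive error. Covariates and unobserved heterogeneity in $g$ are not treated.

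\section*{Appendix A. Proofs}

Besides the inequalities of Hoeffding, Chernoff and Pinsker, we use three classical results.
\begin{itemize}
\item \emph{Markov's inequality for polynomials.} If $P$ has degree at most $N$, then $|P'(0)|\le2N^2\ell^{-1}\sup_{[0,\ell]}|P|$.
\item \emph{The Dvoretzky--Kiefer--Wolfowitz inequality.} An empirical distribution function satisfies $P(\sup|F_n-F|>x)\le2e^{-2nx^2}$.
\item \emph{Hadamard's factorisation theorem.} Two non-zero entire functions of order at most two with the same zeros, counted with multiplicity, differ by a factor $e^{P}$ with $P$ a polynomial of degree at most two.
\end{itemize}

\subsection*{Upper bounds}

\begin{proof}[Proof of Lemma \ref{l:w}]
Take $B$ independent of $\zeta$ and put $s_t=\sqrt{s^2-t}$. Since $\sigma\ge0$ is continuous, $\tau\le s^2$ and $s_\tau=\sigma(r+B_\tau)$. The process
\[
u(r+B_t,s_t)=E\big[g(r+B_{s^2}+\zeta)\mid B_{t'},\,t'\le t\big]
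\]
is a bounded continuous martingale, and optional stopping gives the first claim.

Up to time $\tau$ the point $(r+B_t,s_t)$ stays in $D$. By It\^o's formula, $H(r+B_t,s_t)$ has drift $\frac12\partial_r^2H-\partial_sH/(2s_t)\le0$ for $t<\tau$. It is thus a non-negative local supermartingale, and Fatou's lemma gives the second claim.
\end{proof}

We record that $H$ varies slowly. By Assumption \ref{a:str}, $1+\log H$ grows by at most a factor $e^{Cx}$ along a path of length $x$ in $D$. Hence there is $c_0>0$ such that, for $\ell\le c_0/\log n$,
\begin{equation}\label{eq:double}
\begin{gathered}
H\text{ at most doubles along any path in }D\text{ of length at most }2\ell\\
\text{that starts at a point where }H\le2n .
\end{gathered}
\end{equation}

\begin{lemma}[Stability of Average Derivatives]\label{l:stab}
Under Assumptions \ref{a:fs} and \ref{a:str} there is $c_1\in(0,1/L]$ such that the following holds for all large $n$. Let $0<\ell\le c_0/\log n$, $N\ge1$, $\ell'=c_1\ell/N^2$ and $\delta\ge1/n$. Let $d\in\G-\G$ and $u(r,s)=E[d(r+s\nu+\zeta)]$. Suppose that:
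\begin{enumerate}
\item[(i)] for every $r$ and $b\in\{0,1/L\}$, the function $F(t)=u(r+bt,\sigma(r)+t)$ is within $\delta$ of its Taylor polynomial of degree $N$ about zero on $[0,\ell]$;
\item[(ii)] for every $r$ with $h(r)\le n$, there is $r'$ with $|r'-r|\le\ell'$ and $|Td(r')|\le\delta h(r)$.
\end{enumerate}
Then $|Td'(r)|\le CN^2\ell^{-1}\delta\,h(r)$ for all $r$.
\end{lemma}

\begin{proof}
Put $K=\sup_r|Td(r)|/h(r)\le2$. Lemma \ref{l:w} gives $|u|\le KH$ on $D$.

Since $\sigma$ is $L$-Lipschitz, both segments in (i) lie in $D$. If $h(r)\le2n$, then (\ref{eq:double}) bounds $|F|$ by $2Kh(r)$ on $[0,\ell]$, so its Taylor polynomial is bounded by $2Kh(r)+\delta$. Markov's inequality bounds $F'(0)$ in two linearly independent directions. Therefore
\begin{equation}\label{eq:grad}
|\nabla u(r,\sigma(r))|\le CN^2\ell^{-1}(K+\delta)\,h(r)\qquad\text{whenever }h(r)\le2n .
\end{equation}

Now let $h(r)\le n$. By (\ref{eq:double}), $h\le2h(r)\le2n$ on $[r-\ell',r+\ell']$. Integrating (\ref{eq:grad}) along the curve from $r'$ to $r$ gives
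\[
|Td(r)|\le\delta h(r)+Cc_1(K+\delta)h(r)\le\tfrac12(3\delta+K)\,h(r)
\]
if $c_1$ is small enough. If instead $h(r)>n$, then $|Td(r)|\le2\le2\delta h(r)$. Hence $K\le\max\{2\delta,(3\delta+K)/2\}$, that is, $K\le3\delta$.

Finally, $Td'(r)=\partial_ru(r,\sigma(r))$. The claim follows from (\ref{eq:grad}) where $h(r)\le2n$, and from $|Td'|\le2\le\delta h(r)$ elsewhere.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:est}]
\emph{Step 1: coverage.} Conditionally on $W_1,\dots,W_n$, each block satisfies
\[
P\Big(\Big|\sum_{i\in I}\varepsilon_i\Big|\ge4\sqrt{|I|\log n}\Big)\le2n^{-4}.
\]
There are at most $n^2$ blocks, so $g\in\hat\G$ with probability at least $1-2n^{-2}$. Integration by parts, $\int|\tilde g''|\le1$ and the Dvoretzky--Kiefer--Wolfowitz inequality give
\begin{equation}\label{eq:dkw}
\sup_{\tilde g\in\G}\Big|\frac1n\sum_i\tilde g'(X_i)-\theta(\tilde g)\Big|\le\sqrt{\log n/n}
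\end{equation}
with probability at least $1-2n^{-2}$. On both events $CI$ covers $\theta(g)$. For the remaining claims we may take $n$ large.

\emph{Step 2: block averages.} Condition again on the instruments. For a block $I$ of size $k$, put
\[
\hat A(x)=\sum_{i\in I}1\{X_i\le x\},\qquad A(x)=\sum_{i\in I}P(X_i\le x\mid W_i),
\]
and $x_j=\inf\{x:A(x)\ge j\}$ for $1\le j<k$. By Hoeffding's inequality, $|\hat A-A|$ exceeds $2\sqrt{k\log n}$ at a given $x_j$, or in the left limit there, with probability at most $2n^{-8}$. By monotonicity and a union bound, with probability $1-O(n^{-2})$ every block satisfies $\sup|\hat A-A|\le1+2\sqrt{k\log n}$.

Work on this event and those of Step 1. Take any $\tilde g\in\hat\G$ and put $d=\tilde g-g$. Then $|\sum_{i\in I}d(X_i)|\le8\sqrt{k\log n}$ and $\int|d'|\le2$. Integration by parts gives
\begin{equation}\label{eq:block}
\Big|\frac1k\sum_{i\in I}Td(R_i)\Big|\le C\sqrt{\frac{\log n}{k}}\qquad\text{for every block.}
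\end{equation}

\emph{Step 3: condition (ii).} Let $\ell$ and $N$ be deterministic, as chosen in Step 4. Partition $\mathbb R$ into intervals $J$ of length $\ell'$ and put $P_J=P(R\in J)$. At most $n$ intervals have $nP_J\ge32\log n$. By Chernoff's bound, with probability at least $1-n^{-3}$ each of them contains at least $nP_J/2$ of the $R_i$. These observations form a block because $\rho$ is monotone.

Since $Td$ is continuous, (\ref{eq:block}) and the intermediate value theorem give a point $r'\in J$ with
\[
|Td(r')|\le\min\Big\{2,\ C\sqrt{\frac{\log n}{nP_J}}\Big\}\le C\Big(\frac{\log n}{nP_J}\Big)^{\gamma/2}.
\]
For intervals with $nP_J<32\log n$ this bound holds trivially. If $r\in J$ and $h(r)\le n$, then (\ref{eq:double}) and $f\ge h^{-2/\gamma}$ give $P_J\ge\ell'(2h(r))^{-2/\gamma}$. Hence (ii) holds whenever
\begin{equation}\label{eq:delta}
\delta\ge C\Big(\frac{\log n}{n\ell'}\Big)^{\gamma/2}.
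\end{equation}

\emph{Step 4: condition (i).} Write $\bar d(x)=E[d(x+\zeta)]$ and $s=\sigma(r)$, and let $\phi$ be the standard normal density.

In case (a),
\[
F(sz)=\int\bar d(r+sy)\,\frac1{1+z}\,\phi\Big(\frac{y-bz}{1+z}\Big)dy .
\]
For complex $|z|\le1/4$ we have $\mathrm{Re}\,(1+z)^{-2}\ge c$, so the integrand is bounded by $Ce^{-cy^2}$. Thus $F$ is analytic and bounded by an absolute constant on $|t|\le\slo/4$. By Cauchy's estimates its Taylor remainder on $[0,\slo/8]$ is at most $C2^{-N}$. Take $N=\lceil2\log n\rceil$ and $\ell=c_0/\log n$, so that $\ell'$ is of order $(\log n)^{-3}$. Then $\delta=Cn^{-\gamma/2}(\log n)^2$ satisfies (i) and (\ref{eq:delta}).

In case (b), $F(t)=E[\bar d(r+s\nu+t(b+\nu))]$ has a bounded $p$-th derivative. Take $N=p-1$ and $\ell=(\log n/n)^{\gamma/(2p+\gamma)}$. Then $\delta=C\ell^p$ satisfies (i) and (\ref{eq:delta}).

In both cases Lemma \ref{l:stab} gives $|Td'|\le Ca_nh$, and hence
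\[
|\theta(\tilde g)-\theta(g)|\le Ca_nE[h(R)]\le Ca_n\qquad\text{for all }\tilde g\in\hat\G .
\]
Together with (\ref{eq:dkw}), this bounds $|\hat\theta-\theta(g)|$ and the length of $CI$ by $Ca_n$ with probability $1-O(n^{-2})$. Both quantities are always bounded by a constant, which proves the theorem.
\end{proof}

\subsection*{Lower bounds and characterisations}

\begin{lemma}[Two-Point Bound]\label{l:two}
For any first stage in the class and any $g\in\G$ with $\|Tg\|\le n^{-1/2}$, we have $\Rn\ge|\theta(g)|/4$. Consequently, if $\Rn=O(n^{-a})$ for some $a>0$, then
\begin{equation}\label{eq:holder}
|\theta(g)|\le C\|Tg\|^{2a}\quad\text{for all }g\in\G\text{ and all first stages in the class.}
\end{equation}
The same holds if the estimator knows the first stage, and for any other linear functional in place of $\theta$.
\end{lemma}

\begin{proof}
Let $\xi\sim N(0,1)$ be independent of $(X,W)$. Compare $Y=\xi$, which has outcome function zero, with $Y=Tg(R)+\xi$. The second process has outcome function $g$ and error $Tg(R)-g(X)+\xi$, which satisfies Assumption \ref{a:dgp} by Hoeffding's lemma.

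The Kullback--Leibler divergence between the two samples is $n\|Tg\|^2/2\le1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. The two risks of any estimator therefore sum to at least $|\theta(g)|/2$. For (\ref{eq:holder}), take $n=\lfloor\|Tg\|^{-2}\rfloor$, or let $n\to\infty$ if $\|Tg\|=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:cum}]
Let $M(z,s)=E[e^{ze(s,U)}]$. This function is entire in $z$, smooth in $s$, and bounded by $Ce^{C|z|^2}$.

\emph{Sufficiency.} Put $\Lambda(s)=Var(e(s,U))-\inf_{s'}Var(e(s',U))$. The function $\Lambda$ is non-negative and bounded and has a bounded second derivative. Taylor's formula gives $(\Lambda')^2\le2\Lambda\sup|\Lambda''|$, so $\sqrt\Lambda$ is Lipschitz.

If the higher cumulants are constant, then $M(it,s)e^{\Lambda(s)t^2/2}$ does not depend on $s$. Letting $\Lambda(s)\to0$ along a sequence, L\'evy's continuity theorem shows that it is the characteristic function of some $\zeta$. Thus Assumption \ref{a:fs} holds with $\sigma(r)=\sqrt{\Lambda(s(r))}$. By (\ref{eq:H}) with $\slo=0$, Assumption \ref{a:str} holds for some $\gamma>0$, uniformly over the class. Theorem \ref{t:est}(b) with $p=2$ gives a polynomial rate.

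\emph{Necessity, Step 1: exponential polynomials.} Assume (\ref{eq:holder}) and fix $s_0$. Let $\mathcal E$ be the complex span of the functions $x^je^{zx}$ with $j\ge0$ and $z\in\mathbb C$. For $g\in\mathcal E$ define
\[
A_kg(r)=\frac1{k!}\,\partial_s^kE[g(r+e(s,U))]\Big|_{s=s_0}.
\]
By the envelope condition, each such derivative is bounded by $Ce^{C|r|}$, uniformly in $s$. We have
\begin{equation}\label{eq:Ak}
A_k(x^je^{zx})(r)=\frac1{k!}\,\partial_z^j\big[\partial_s^kM(z,s_0)\,e^{zr}\big].
\end{equation}
Thus $A_k$ maps $\mathcal E$ into itself, and it commutes with differentiation. Moreover, $A_0$ is onto. Indeed, if $M(\cdot,s_0)$ vanishes to order $m\ge0$ at $z$, then $A_0(x^{j+m}e^{zx})$ is $e^{zr}$ times a polynomial of degree exactly $j$.

\emph{Step 2: the ratio $\partial_sM(\cdot,s_0)/M(\cdot,s_0)$ has no poles.} Suppose it has a pole at $z_0$. Then $\partial_sM(\cdot,s_0)$ vanishes there to some order $j\ge0$ and $M(\cdot,s_0)$ vanishes to a higher order. By (\ref{eq:Ak}), a multiple $g_0$ of $x^je^{z_0x}$ satisfies
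\[
A_0g_0=0,\qquad A_1g_0=e^{z_0r}.
\]
Let $b(r)=\sin(\lambda r)$, with $\lambda\in(0,1]$ so small that $E[b'(R)e^{z_0R}]\ne0$. This is possible because $E[e^{z_0R}]\ne0$. Fix $N\ge1$. Since $A_0$ is onto, we can successively choose $g_1,\dots,g_N\in\mathcal E$ with
\[
A_0g_m=-\sum_{k=1}^m b^k\,A_kg_{m-k}.
\]
For small $\alpha>0$ take the first stage $s(r)=s_0+\alpha b(r)$ and the function $g^*=\sum_{m=0}^N\alpha^mg_m$.

Expand $Tg^*$ in powers of $\alpha$. All terms up to order $N$ cancel by construction, so $|Tg^*(r)|\le C\alpha^{N+1}e^{C|r|}$. In the expansion of $T(g^{*\prime})$, the constant term is $A_0g_0'=0$ and the coefficient of $\alpha$ is
\[
A_0g_1'+bA_1g_0'=-(be^{z_0r})'+b\,(e^{z_0r})'=-b'e^{z_0r}.
\]
Hence, as $\alpha\to0$,
\begin{equation}\label{eq:null}
\|Tg^*\|\le C\alpha^{N+1},\qquad|\theta(g^*)|\ge c\,\alpha .
\end{equation}

It remains to make $g^*$ bounded. Let $\chi$ be smooth, equal to one on $[-1,1]$ and zero outside $[-2,2]$. Put $x_\alpha=(\log(1/\alpha))^{2/3}$ and $\tilde g(x)=g^*(x)\chi(x/x_\alpha)$. Since $|X|\le|R|+C_0\bar e(U)$ is sub-Gaussian,
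\[
E\big[e^{C|X|}1\{|X|>x_\alpha\}\big]\le Ce^{-cx_\alpha^2},
\]
which is smaller than any power of $\alpha$. So (\ref{eq:null}) also holds for $\tilde g$. In addition, $\|\tilde g\|_\G\le Ce^{Cx_\alpha}\le1/\alpha$ for small $\alpha$.

The real or the imaginary part of $\alpha\tilde g$ is therefore a function $g\in\G$ with $|\theta(g)|\ge c\alpha^2$ and $\|Tg\|\le C\alpha^{N+2}$. For $N>1/a$ this contradicts (\ref{eq:holder}).

\emph{Step 3: the zeros do not move.} By Step 2, $Q(z,s)=\partial_sM(z,s)/M(z,s)$ is entire in $z$ for every $s$. Given $z$ and $s_0$, choose a disc around $z$ on whose boundary $M(\cdot,s_0)$ does not vanish. For $s$ near $s_0$, $Q$ is uniformly bounded on the boundary, and hence on the disc by the maximum modulus principle. Gr\"onwall's inequality applied to $\partial_sM=QM$ gives
\[
c\,|M(\cdot,s_0)|\le|M(\cdot,s)|\le C\,|M(\cdot,s_0)|
\]
on the disc. The order of vanishing of $M(\cdot,s)$ at $z$ is thus locally constant in $s$, and therefore constant. By Hadamard's theorem, $M(\cdot,s)/M(\cdot,s')$ is the exponential of a polynomial of degree at most two. All cumulants of order three and higher therefore agree.
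\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Fix a smooth $G\in\G$ that vanishes on $(-\infty,-1]$, is constant on $[1,\infty)$ and has $G'>0$ on $(-1,1)$.

\emph{Part (a).} The upper bounds follow from Theorem \ref{t:est}(a) and (\ref{eq:gamma}). The lower bound follows from Lemma \ref{l:two} applied to $n^{-1/2}G$.

\emph{Part (b).} Suppose that $\Rn=O(n^{-a})$ for some $a>0$, so that (\ref{eq:holder}) holds. We show that $\nu$ is sub-Gaussian and then that it is normal.

\emph{Step 1: a variance function that hides a step.} Let $\sigma_0=(\slo+\shi)/2$. For large $x_0$ put
\[
q(x_0)=P\big(|\sigma_0\nu-x_0|\le\tfrac14\big),\qquad k=\frac{4\shi}{x_0},\qquad r_0=\frac{\shi-\sigma_0}{k}\le\frac{x_0}8,
\]
and assume $q(x_0)>0$. Consider $u(r,s)=E[G(r+s\nu-x_0)]$ on the rectangle $[-r_0,r_0]\times[\slo,\shi]$. There, $G'(r+s\nu-x_0)\ne0$ forces $s\nu\ge x_0/2$ and hence $k\nu\ge1$. It follows that
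\[
0\le\partial_ru\le k\,\partial_su .
\]
So $u$ is non-decreasing in the directions $(1,0)$, $(0,1)$ and $(-1,k)$. With $u_0=u(0,\sigma_0)$, we obtain for $|r|\le r_0$
\[
u(r,\shi)\ge u(-r_0,\shi)\ge u_0\ge u(r_0,\slo)\ge u(r,\slo).
\]

Define $\sigma(r)=\min\{s\in[\slo,\shi]:u(r,s)\ge u_0\}$ for $|r|\le r_0$, and extend it continuously by constants. Then $u(r,\sigma(r))=u_0$ on $[-r_0,r_0]$. Monotonicity of $u$ in the directions $(1,0)$ and $(-1,k)$ gives
\[
\sigma(r)\le\sigma(r')\le\sigma(r)+k(r-r')\qquad\text{for }r'<r .
\]
Hence $\sigma$ is $k$-Lipschitz and belongs to the class when $x_0$ is large. Since $q(x_0)>0$ implies $\partial_su(0,\sigma_0)>0$, we also have $\sigma(0)=\sigma_0$.

The function $g=G(\cdot-x_0)-u_0$ lies in $\G$, because $0\le u_0\le\sup G$. Its reduced form vanishes on $[-r_0,r_0]$. On the event $|\sigma_0\nu-x_0|\le1/4$ we have $0\le k\nu\le10$, so $|X-x_0|\le11|R|+1/4$. This is at most $1/2$ if also $|R|\le1/44$. As $g'\ge0$ and $R\ind\nu$, we conclude that
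\begin{equation}\label{eq:step}
\|Tg\|^2\le P(|R|>r_0)\le2e^{-r_0^2/(2\omega^2)},\qquad\theta(g)\ge c\,q(x_0).
\end{equation}

\emph{Step 2: normality.} Since $r_0$ is proportional to $x_0$, (\ref{eq:holder}) and (\ref{eq:step}) give $q(x_0)\le Ce^{-cx_0^2}$ for all large $x_0$. Summing over half-integers $x_0$ shows that the right tail of $\nu$ is sub-Gaussian. Changing the signs of $X$, $R$ and $\nu$ gives the same for the left tail.

Theorem \ref{t:cum} now applies to $e(s,\nu)=(\sigma_0+c\sin s)\nu$, which for small $c>0$ generates a subclass of the present class. The $j$-th cumulant of $e(s,\nu)$ is $(\sigma_0+c\sin s)^j$ times that of $\nu$, and it must be constant in $s$ for $j\ge3$. All these cumulants of $\nu$ therefore vanish, so $\nu$ is normal.

Finally, the derivation of (\ref{eq:step}) does not use (\ref{eq:holder}). For normal $\nu$ we have $q(x_0)\ge ce^{-x_0^2/(2\sigma_0^2)}$. Choosing $x_0$ so that $r_0^2=2\omega^2\log(2n)$ and applying Lemma \ref{l:two} proves the bound in Remark \ref{r:str}.
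\end{proof}

\begin{proof}[Proof of Lemma \ref{l:rc}]
Assumption \ref{a:fs} holds with $R=\mu W$, $\zeta=0$ and $\sigma(R)^2=1+\kappa^2W^2$. The function $H(r,s)=Ce^{s^2/(4\kappa^2)}$ is increasing in $s$ and constant in $r$. Moreover, $h(R)$ is proportional to $e^{W^2/4}$, which is integrable and proportional to $f(R)^{-1/2}$. So Assumption \ref{a:str} holds with $\gamma=1$, and Theorem \ref{t:est}(a) gives the upper bound.

Suppose that $\psi$ exists. By smooth truncation and dominated convergence, the identity $E[\psi(W)g(X)]=\theta(g)$ extends to $g(x)=e^{itx}$. Dividing by $e^{-t^2/2}$ gives
\[
E\Big[\psi(W)e^{it\mu W-\kappa^2t^2W^2/2}\Big]=\frac{it}{\sqrt{1+\kappa^2t^2}}\exp\Big(-\frac{\mu^2t^2}{2(1+\kappa^2t^2)}\Big).
\]
As $t\to\infty$, the left side tends to zero by dominated convergence. The right side tends to $i\kappa^{-1}e^{-\mu^2/(2\kappa^2)}\ne0$, a contradiction.

It follows that no bound $|\theta(g)|\le K\|Tg\|$ holds on $\G$, since otherwise the Riesz representation theorem would supply a square-integrable $\psi$. For each $K$, take $g\in\G$ with $|\theta(g)|>K\|Tg\|$ and multiply it by $\min\{1,n^{-1/2}/\|Tg\|\}$. Lemma \ref{l:two} gives $\liminf_n\sqrt n\,\Rn\ge K/4$, and $K$ is arbitrary.
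\end{proof}

\end{document}
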